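# The Widest Zones of Normal Convergence for the Chi-square Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal approximation to the tails of Pearson's statistic, with $n$ observations and $N$ cells, is known in zones no wider than $o(N^{1/6})$. We study how far these zones can be extended by any choice of the cell probabilities, for the usual standardization and $\log N\asymp\log n$. If $\limsup N/n<30+8\sqrt7$, no extension is possible for either tail. If $\liminf N/n>30+8\sqrt7$, both zones can be extended. The widest zone for the upper tail then has order $n^{1/6}\log^{2/3}n$, and we find its exact constant. For the lower tail, every zone $n^\theta$ with $\theta<1/2$ is attained by nearly equal probabilities once $N/n$ is large enough, and the exponent $1/2$ cannot be exceeded.

**MSC:** 60F10, 62E20, 62G10.

**Key words and phrases.** Chi-square statistic, multinomial distribution, large deviations, zones of normal convergence, Poisson distribution.

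## 1. Introduction

Suppose that $n$ independent observations fall into $N$ cells with positive probabilities $p_1,\dots,p_N$, which may depend on $n$. Denote the cell frequencies by $\eta_1,\dots,\eta_N$ and put

$$\chi_N^2=\sum_{m=1}^N\frac{(\eta_m-np_m)^2}{np_m},\qquad \sigma^2=2N+\sum_{m=1}^N\Big(\frac1{np_m}-\frac Nn\Big).$$

We call a sequence $X=X_n\ge 0$ an *upper zone* if

$$P\{\chi_N^2>N+x\sigma\}\sim1-\Phi(x)\quad\text{uniformly in }0\le x\le X,$$

where $\Phi$ is the standard normal distribution function. We call it a *lower zone* if the same is true of $P\{\chi_N^2<N-x\sigma\}$.

Mirakhmedov (2016, Theorem 2.1) gave a zone common to both tails, which is $o(N^{1/6})$ in the most favourable case. Later versions of that result, in Mirakhmedov (2020, 2022), have the same ceiling. Kallenberg (1985) and Yu and Miao (2025) obtained results on the logarithmic scale. The expansion of Ivchenko and Mirakhmedov (1995) reaches $o(N^{1/2})$, but it requires Cramér's condition, which fails for $\chi_N^2$.

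We ask whether *any* cell probabilities give a zone beyond $o(N^{1/6})$, and how wide it can be. The answer changes when the number of cells per observation passes

$$\rho_*=30+8\sqrt7=51.166\ldots$$

Below $\rho_*$ the known ceiling is a true barrier for both tails. Above $\rho_*$ it is broken by probabilities which are all of order $1/N$. The tails then behave differently: the upper zone gains only a logarithmic factor, while the lower zone gains a power of $n$.

Two mechanisms that we use are classical for independent summands. For the link between vanishing cumulants and wide zones see Ibragimov and Linnik (1971). For the competition between a Gaussian deviation and one large summand see Nagaev (1969) and Brosset et al. (2020). Here the summands are dependent, and the cumulants can be adjusted only through the cell probabilities. Moreover, the impossibility results must allow arbitrarily small and arbitrarily large cells.

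Section 2 states the results, Section 3 proves them, and the Appendix lists three auxiliary Assertions. **Throughout, $n\to\infty$ and $\log N\asymp\log n$.** The letters $c,C$ denote positive constants which do not depend on $n$ or on the cell and may change between occurrences.

## 2. Results

Set $\rho=N/n$, $\lambda_m=np_m$, $z_m=1/\lambda_m$, $w_m=z_m-\rho$, and

$$F(w)=w^2-(\rho-22)w+4\rho+8,\qquad \kappa=\sum_{m=1}^N F(w_m).$$

The quantity $\kappa$ plays the role of the third cumulant of $\chi_N^2$; compare Haldane (1937). The discriminant of $F$ is $\rho^2-60\rho+452$, whose larger zero is $\rho_*$.

**2.1. Given cell probabilities.** Put

$$\nabla=\max(1,z_1,\dots,z_N),\quad \Delta=\frac\sigma\nabla,\quad L=\tfrac13\log(\sigma^2\nabla),\quad X^*=\tfrac32(\Delta L^2)^{1/3}.$$

**Theorem 2.1.** (i) Let $\Delta\ge n^{c}$ and fix $\varepsilon\in(0,1/2)$. Then

$$P\{\pm(\chi_N^2-N)>x\sigma\}\sim(1-\Phi(x))\exp\Big\{\pm\frac{\kappa x^3}{6\sigma^3}\Big\},\tag{2.1}$$

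uniformly in $0\le x\le(1-\varepsilon)X^*$ for the sign $+$, and uniformly in $0\le x\le\Delta^{1/2-\varepsilon}$ for the sign $-$.

(ii) Let the cell probabilities be arbitrary, and let $X\ge n^c$ be an upper zone. Then $\Delta\ge n^{c'}$ for some $c'>0$ and all large $n$, and

$$\kappa X^3/\sigma^3\to0,\qquad \limsup X/X^*\le1.$$

**Corollary 2.1.** If $np_m\ge c$ for all $m$, every $X=o(N^{1/6})$ is an upper and a lower zone. If all $p_m=1/N$ and $N\le n^{2-c}$, the zones for either tail are exactly the sequences $o(\min(N,n^2/N)^{1/6})$.

**Remarks 2.1.** The first statement removes the restriction $X=o((\max p_m)^{-1/4})$ from Mirakhmedov (2022, Corollary 4.1). For $N/n\to\infty$, the second replaces the zone $o((n^4/N^3)^{1/6})$ of Mirakhmedov (2016, Corollary 2.2; 2022, Theorem 4.3) by the exact one.

**2.2. The best cell probabilities.** The next three theorems are the main results.

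**Theorem 2.2.** Let $\limsup N/n<\rho_*$. Whatever the cell probabilities, every upper zone and every lower zone is $o(N^{1/6})$.

For $\rho>\rho_*$ define

$$w_*=\frac{\rho-22+\sqrt{\rho^2-60\rho+452}}2,\qquad Z_n=\frac32\left(\frac{N(2+w_*)}{(\rho+w_*)^2}\right)^{1/6}\log^{2/3}\frac N{n^{2/3}}.$$

**Theorem 2.3.** Let $\liminf N/n>\rho_*$. Then $Z_n\asymp n^{1/6}\log^{2/3}n$, and the following hold.

(i) Whatever the cell probabilities, every upper zone satisfies $\limsup X/Z_n\le1$.

(ii) For each $\varepsilon\in(0,1/4)$ there are cell probabilities taking two values, with $c\le Np_m\le C$, for which $(1-\varepsilon)Z_n$ is an upper zone and $n^{1/4-\varepsilon}$ is a lower zone.

**Theorem 2.4.** (i) For each integer $k\ge3$ and each $\delta>0$ there is a constant $\rho(k,\delta)$ with the following property. If $N/n\ge\rho(k,\delta)$, there are cell probabilities taking $k$ values, with $|Np_m-1|\le\delta$, for which every

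$$X=o\big(n^{1/2-1/(k+1)}\big)$$

is a lower zone.

(ii) Whatever the cell probabilities, every lower zone is $O\big(\min(N,n\log n)^{1/2}\big)$.

**Corollary 2.2.** Let $N/n\to\infty$. The supremum of those $\theta$ for which $n^\theta$ is a zone for some cell probabilities equals $1/6$ for the upper tail and $1/2$ for the lower tail.

**Remarks 2.2.** Theorem 2.2 is sharp by Corollary 2.1. To illustrate Theorem 2.3, take $N=52n$. Then $w_*=18$, and most cells in the nearly optimal examples have expected frequency close to $1/70$. The widest upper zone is about $0.288\,N^{1/6}\log^{2/3}N$. We do not treat the critical case $N/n\to\rho_*$, and we do not determine the widest lower zone for a fixed ratio $N/n>\rho_*$.

## 3. Proofs

It suffices to prove uniform statements for an arbitrary sequence $x=x_n$ in the stated range. We pass to subsequences when convenient, take $n$ large, and omit the index $m$ when discussing one cell.

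Since $\lambda_m(w_m+\rho)=1$, we have

$$\sum\lambda_mw_m=0,\qquad \sigma^2=\sum\sigma_m^2,\qquad\kappa=\sum\kappa_m,\tag{3.1}$$

where $\sigma_m^2=2+\lambda_mw_m^2$ and

$$\kappa_m=8+4z_m+12w_m+6\lambda_mw_m^2+\lambda_mw_m^3=F(w_m)+\rho(\rho-6)\lambda_mw_m.$$

Also $\rho\le\max z_m$ and $|w_m|\le\nabla$. Hence

$$2N\le\sigma^2\le3N\nabla,\quad\Delta^2\le3N/\nabla\le3n,\quad\nabla\le\sigma^2+N^2,\quad|\kappa|\le C\nabla\sigma^2.\tag{3.2}$$

In particular, $L\asymp\log n$ when $\Delta\ge1$.

If $\limsup\rho<\rho_*$, the discriminant shows that $w^2-(\rho-22)_+w+4\rho+8\ge c(1+w^2)$ for all real $w$. Since $w_m=\lambda_mw_m^2+\rho\lambda_mw_m\ge\rho\lambda_mw_m$, in this case

$$\kappa_m\ge c(1+z_m)^2+\beta\lambda_mw_m,\qquad \beta=\rho(\rho-6)+\rho(22-\rho)_+=O(1).\tag{3.3}$$

Put

$$Q_\lambda(j)=\frac{(j-\lambda)^2-j}\lambda,\qquad g_m(j)=Q_{\lambda_m}(j)+w_m(j-\lambda_m).$$

Then $W:=\chi_N^2-N=\sum g_m(\eta_m)$. Let $\xi_m$ be independent Poisson variables with means $\lambda_m$. The law of $(\eta_m)$ is that of $(\xi_m)$ given $\sum\xi_m=n$, and $P\{\sum\xi_m=n\}\sim(2\pi n)^{-1/2}$.

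For real $t,s$ and one cell, set $b=tw+s$ and $\mu=\lambda e^b$. Let $P',E'$ refer to $\xi$ being Poisson with mean $\mu$, and put

$$D=\xi-\mu,\qquad R=e^bQ_\mu(\xi)+2(e^b-1)D,\qquad J=\xi\log(\xi/\mu)-\xi+\mu.$$

Then $Q_\lambda(\xi)=R+\lambda(e^b-1)^2$. Therefore, for any set $I$,

$$E[e^{tg(\xi)+s(\xi-\lambda)};\xi\in I]=e^aE'[e^{tR};\xi\in I],\qquad a=\lambda(e^b-1-b)+t\lambda(e^b-1)^2.\tag{3.4}$$

Write $h=|t|\sigma$. We call a sequence of pairs $(t,s)$ *admissible* if

$$1+h\le\Delta n^{-c},\qquad |s|\sqrt n\le h,\qquad\max_m|tb_m|\sqrt{\lambda_m}\le n^{-c}.$$

In this case $b_m=O(h/\Delta)$ and $\sum\lambda_mb_m^2\le2h^2$. With $H=\log^2n$, define

$$I_m=\{j\ge0:|j-\mu_m|\le H(1+\sqrt{\mu_m})\}.$$

On $I_m$ we have $Q_\mu=O(H^2\nabla)$ and $tR=O(H^2n^{-c})$. By Assertion 1, for fixed $\gamma\in[0,1)$,

$$J\ge\frac{c|D|}{1+\sqrt\mu}\ge cH\ \text{ off }I_m,\qquad E'[e^{\gamma J};\xi\notin I_m]=O(e^{-cH}).\tag{3.5}$$

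Keeping these sets fixed, put

$$K(t',s')=\sum_m\log E[e^{t'g_m(\xi_m)+s'(\xi_m-\lambda_m)};\xi_m\in I_m].$$

**Main Lemma.** Let $(t,s)$ be admissible and $\pm t\ge0$. Suppose that for all fixed real $u,v$,

$$K(t+u/\sigma,s+v/\sqrt n)-K(t,s)=t\sigma u+\tfrac12(u^2+v^2)+o(1).\tag{3.6}$$

Let $G_m\supset I_m$ be sets such that $tR\le J/2$ on $G_m\setminus I_m$. Then

$$P\{\pm W>h\sigma,\ \eta_m\in G_m\text{ for all }m\}\sim e^{K(t,s)-h^2/2}(1-\Phi(h)).\tag{3.7}$$

If $t\le0$, each $G_m$ may consist of all non-negative integers.

**Proof.** First let $G_m=I_m$. Take independent $\zeta_m$ whose densities with respect to $P'$ are proportional to $e^{tR}1_{I_m}$. These densities are $(1+o(1))1_{I_m}$, uniformly. Set

$$U=\sigma^{-1}\sum g_m(\zeta_m)-t\sigma,\qquad V=n^{-1/2}\Big(\sum\zeta_m-n\Big).$$

By (3.6), $(U,V)$ converges to the standard normal law in the plane. We claim that, for fixed $T$,

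$$|Ee^{iuU+ivV}|\le(1+c(u^2+v^2))^{-2},\qquad|u|\le T(1+h),\quad|v|\le\pi\sqrt n.\tag{3.8}$$

Up to a factor of modulus one, a cell contributes $\phi=Ee^{i\psi(\zeta)}$, where

$$\psi(j)=\tau Q_\mu(j)+\vartheta(j-\mu),\qquad\tau=\frac{ue^b}\sigma,\qquad\vartheta=\frac v{\sqrt n}+\frac{u(w+2(e^b-1))}\sigma.$$

Here $\tau\nabla=O(n^{-c})$ and $|\vartheta|\le\pi+o(1)$. Put $A=\tau^2+\mu\vartheta^2$. From (3.1) and $\sum\lambda_mb_m^2=o(\sigma^2)$ we get $\sum A_m\ge c(u^2+v^2)$. Thus (3.8) follows once we show

$$|\phi|\le(1+cA)^{-2}.\tag{3.9}$$

*Let $\mu\le1$.* The values $0,1,2$ of $\zeta$ have probabilities at least $c,c\mu,c\mu^2$. The corresponding phase differences are

$$\psi_1=\psi(1)-\psi(0)=\vartheta-2\tau,\qquad\psi_2=\psi(2)-\psi(0)=2\psi_1+2\tau/\mu.$$

If $\|\cdot\|$ denotes distance to $2\pi\mathbb Z$, then

$$1-|\phi|^2\ge c(\mu\|\psi_1\|^2+\mu^2\|\psi_2\|^2)\ge cA,$$

because $2|\tau|/\mu\le\|\psi_2\|+2\|\psi_1\|$ and $|\psi_1|\le C\|\psi_1\|$. As $A=O(1)$, this gives (3.9).

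*Let $\mu>1$.* Under $P'$, the variable $\psi(\xi)$ has mean zero, variance between $A$ and $2A$, and fourth moment $O(A^2)$. By Cauchy–Schwarz, $\psi(\zeta)$ has variance at least $A/2$, and its third absolute moment is $O(A^{3/2})$. So $|\phi|\le1-cA$ when $A\le a_0$, for a small constant $a_0$.

When $A>a_0$, we have $\mu\vartheta^2\ge A/2$. Since $\tau Q_\mu=o(1)$ on $I_m$,

$$|\phi|=|E'e^{i\vartheta\xi}|+o(1)\le1-c.$$

We need a further bound for large $A$. The expression $tR+i\tau Q_\mu$ is a quadratic polynomial in $D/\sqrt\mu$ with coefficients $O(n^{-c})$. In $E'[e^{tR+i\tau Q_\mu}e^{i\vartheta D};\xi\in I_m]$, replace the first exponential by its Taylor polynomial of a large fixed degree, and then drop the restriction to $I_m$. The error is $O(n^{-2})$. Differentiation of $E'e^{i\vartheta D}=\exp\{\mu(e^{i\vartheta}-1-i\vartheta)\}$ gives

$$E'(D/\sqrt\mu)^le^{i\vartheta D}=O\big((1+A)^{l/2}e^{-cA}\big)$$

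for fixed $l$. Since $A=O(n)$, we obtain $|\phi|\le CA^{-2}$. The three bounds together prove (3.9).

The measure $\nu(\cdot)=\sqrt{2\pi n}\,P\{\pm U\in\cdot\,,V=0\}$ has Fourier transform

$$\hat\nu(u)=\frac1{\sqrt{2\pi}}\int_{|v|\le\pi\sqrt n}Ee^{\pm iuU+ivV}dv.$$

By (3.8) and dominated convergence, it satisfies the hypotheses of Assertion 2. Undoing the change of measure, the left side of (3.7) equals

$$(1+o(1))\,e^{K(t,s)-h^2}\int_{y>0}e^{-hy}\nu(dy).$$

This proves (3.7) for $G_m=I_m$.

By (3.4), (3.5) and Markov's inequality, enlarging the sets to $G_m$ adds at most

$$C\sqrt n\,e^{K(t,s)-h^2}\big((1+Ce^{-cH})^N-1\big).$$

This is negligible, since the main term has order $e^{K(t,s)-h^2}/(1+h)$. Finally, let $t\le0$. Then $Q_\mu\ge-2$ and (3.5) give $tR\le C|t|+C|tbD|\le J/2$ everywhere off $I_m$. ∎

The next lemma does not require admissibility.

**Lemma 3.1.** Fix $C_0$. For one cell put $\omega=|t|(1+z)+|b|$, and suppose that $tR\le C_0$ on a set $I$. If $\omega$, $|tb|\sqrt\lambda$ and $P'\{\xi\notin I\}$ are sufficiently small, the logarithm of the left side of (3.4) equals

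$$t^2+\frac{\lambda b^2}2+\frac{(8+4z)t^3+12t^2b+6\lambda tb^2+\lambda b^3}6+O\big(\omega^2(t^2+\lambda b^2)+P'\{\xi\notin I\}^{1/4}\big).$$

For $s=0$ the explicit terms equal $t^2\sigma_m^2/2+t^3\kappa_m/6$.

**Proof.** Write $\mathcal E=\omega^2(t^2+\lambda b^2)$. By Assertion 1,

$$E'R=0,\qquad\tfrac12E'(tR)^2=t^2+2t^2b+O(\mathcal E),\qquad E'(tR)^3=(8+4z)t^3+O(\mathcal E).$$

Moreover, $E'(tR)^4\le Ct^4((1+z)^2+b^4\lambda+b^4\lambda^2)$, which is both small and $O(\mathcal E)$.

On $I$, the function $e^{tR}$ differs from its cubic Taylor polynomial by $O((tR)^4)$. By Hölder's inequality, dropping the restriction to $I$ in the expectation of that polynomial costs $O(P'\{\xi\notin I\}^{1/4})$. It remains to take logarithms and add $a=\lambda b^2/2+\lambda b^3/6+\lambda tb^2+O(\mathcal E)$. ∎

**Lemma 3.2.** Suppose that $z_1=\nabla$. For $y\ge0$ and an integer $1\le k<n/4$,

$$P\{W>y+k^2\nabla-4k(1+\rho+y/n)\}\ge\tfrac12(4k\nabla)^{-k}\Big(P\{W>y\}-\Big(\frac e{k\nabla}\Big)^k\Big).$$

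**Proof.** Choose $k$ of the observations uniformly at random and move them to cell 1. Note that $\chi_N^2+n=\sum z_m\eta_m^2$. Given the sample, removing the chosen observations reduces this sum by a fraction whose mean is at most $2k/n$. With conditional probability at least $1/2$, the fraction is at most $4k/n$. Inserting them into cell 1 then adds at least $k^2\nabla$.

Also $P\{\eta_1>k\}\le\lambda_1^k/k!\le(e/(k\nabla))^k$. So, with probability at least half the last bracket in the statement, the new sample lies in the event on the left and has $\eta_1\le2k$. On $\{\eta_1\le2k\}$, the density of its law with respect to the original law is

$$\binom{\eta_1}k\Big/\left(\binom nkp_1^k\right)\le(4k\nabla)^k.\qquad∎$$

**Proof of Theorem 2.1.** (i) Note that $X^*\le\Delta^{2/5}$. Let $x\le\Delta^{1/2-\varepsilon}$, where we may assume $\varepsilon\le1/10$, and put $t=\pm x/\sigma$. The pair $(t,0)$ is admissible, since $|tb_m|\sqrt{\lambda_m}\le x^2/\sigma$.

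For fixed $u,v$, passing to $t'=t+u/\sigma$ and $s'=v/\sqrt n$ changes $\mu_m$ by $O(\sqrt{\mu_m})$. Hence Lemma 3.1 applies at $(t',s')$ with the sets $I_m$, whose complements still have probability $O(e^{-cH})$. The sum of the error terms is $O((1+x)^4/\Delta^2)+o(1)=o(1)$. By (3.1) and (3.2), the cubic terms containing $s'$ sum to $O((1+x)^2/\sqrt n+|t'|)=o(1)$. Therefore

$$K(t',s')=\tfrac12t'^2\sigma^2+\tfrac12v^2+\tfrac16t'^3\kappa+o(1).\tag{3.10}$$

Since $(t'^3-t^3)\kappa=O((1+x)^2/\Delta)=o(1)$, condition (3.6) holds. The Main Lemma now gives (2.1) for the lower tail.

For the upper tail put $B=X^*\sigma/400$ and $G_m=\{j:Q_{\lambda_m}(j)\le B\}$. The following estimates are uniform in $0\le t\le X^*/\sigma$, with $s=0$. We have

$$I_m\subset G_m,\qquad\lambda B\to\infty,\qquad|\mu-\lambda|\le2X^*\sqrt\lambda=o(\sqrt{\lambda B}),\qquad B\nabla\ge e^{2L}.$$

On $G_m$ it follows that $|D|/\mu\le r_0:=2\sqrt{B\nabla}$, and the definition of $X^*$ gives $tr_0\le L/5$. By Assertion 1 and concavity of the logarithm,

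$$J\ge\frac{|D|}2\log\Big(1+\frac{|D|}\mu\Big)\ge\frac{D^2L}{2\mu r_0}\ge\frac52\,\frac{tD^2}\mu.$$

Together with (3.5), this gives $tR\le J/2$ on $G_m\setminus I_m$. Thus the part of the tail where all $\eta_m\in G_m$ is asymptotic to the right side of (2.1). By (3.2), that expression is at least $\exp\{-x^2/2-CL^2\}$.

Off $G_m$ we have $q:=D^2/\mu\ge(1-o(1))Q_\lambda(\xi)$ and $|D|/\mu\le r_1:=(q\nabla e^{-b})^{1/2}$. The monotonicity in Assertion 1 yields

$$J\ge q(\log r_1-1)/r_1\ge(1-o(1))L\sqrt{Q_\lambda(\xi)/\nabla}.\tag{3.11}$$

Put $S=\sum Q_{\lambda_m}(\xi_m)1\{\xi_m\notin G_m\}$ and $\overline W=\sum g_m(\xi_m)-S$. Fix $\gamma$ with $(1-\varepsilon)^{3/2}<\gamma<1$. We use subadditivity of the square root, (3.5), (3.11), and the inequality $\lambda(e^b-1-b)\le a$, valid for $t\ge0$. They give

$$Ee^{t\overline W+\gamma L\sqrt{S/\nabla}}\le\prod_me^{a_m}\big(E'[e^{tR};\xi\in I_m]+Ce^{-cH}\big)\le e^{t^2\sigma^2/2+CL^2},$$

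where the last step is (3.10). Taking $t\sigma=(x-y-1)_+$, we obtain

$$P\{\overline W+S>x\sigma,\ y\le S/\sigma<y+1\}\le\exp\{-\tfrac12(x-y-1)_+^2-\gamma L\sqrt{y\Delta}+CL^2\}.$$

Now $L\sqrt\Delta=(2X^*/3)^{3/2}$, and elementary calculus gives

$$x^2-(x-y)_+^2\le2(2x/3)^{3/2}\sqrt y,\qquad y\ge0.$$

For $x\le(1-\varepsilon)X^*$, the last probability is therefore at most

$$\exp\{-x^2/2-c(X^*)^{3/2}\sqrt y+X^*+CL^2\}.$$

If some $\xi_m\notin G_m$, then $S>B$. Summing over $y=X^*/400+l$, $l=0,1,\dots$, gives the bound $\exp\{-x^2/2-c(X^*)^2\}$. This remains negligible after conditioning on $\sum\xi_m=n$, and (i) follows.

(ii) By Markov's inequality, $P\{W>\sigma\}\le N/\sigma$. The normal approximation at $x=1$ thus gives $\sigma\le CN$, and (3.2) gives $\nabla\le CN^2$.

Suppose first that $\max z_m<1$. Then $\rho<1$ and $\Delta=\sigma\asymp\sqrt N$, while $\kappa\ge cN$ by (3.1) and (3.3). Part (i) forces $X=o(N^{1/6})$, and all the claims follow.

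Otherwise we may assume $z_1=\nabla$. Put $x=\min(X,n^{1/7})$ and apply Lemma 3.2 with $y=0$ and $k=\lceil\sqrt{x\Delta}+\log n\rceil$. Since $k^2\nabla\ge x\sigma+k\nabla\log n$, we get $P\{W>x\sigma\}\ge e^{-Ck\log n}$. Hence $x^2\le Ck\log n$, so that $\Delta\ge cx^3/\log^2n\ge n^{c'}$.

Next suppose that $X\ge x:=(1+\delta)X^*$ for a fixed $\delta\in(0,1)$. Take

$$y=x\sigma/3,\qquad k=\lceil\sqrt{2x\Delta/3}+\log n\rceil.$$

Then $y/n\le\nabla$, so the level in Lemma 3.2 exceeds $x\sigma$. Also $\log(k\nabla)\sim L$ and $kL\sim\frac49(1+\delta)^{-3/2}x^2$. As $-\log P\{W>y\}\sim x^2/18$, the subtracted term in the lemma is negligible. Consequently

$$-\log P\{W>x\sigma\}\le\Big(\frac1{18}+\frac49(1+\delta)^{-3/2}+o(1)\Big)x^2.$$

The limiting coefficient is less than $1/2$, a contradiction. Thus $\limsup X/X^*\le1$. Applying (2.1) at $x=X/2$ gives $\kappa X^3/\sigma^3\to0$. ∎

**Proof of Corollary 2.1.** In the first case $\Delta\asymp\sqrt N$ and $|\kappa|/\sigma^3\le C/\Delta$. In the second, $\sigma^2=2N$ and $\kappa=N(8+4\rho)$, so $\sigma^3/\kappa\asymp\Delta\asymp\min(N,n^2/N)^{1/2}$. Apply (2.1). ∎

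**Proof of Theorem 2.2.** We have $\sum(1+z_m)\ge\sigma^2/2$. By (3.1), (3.3) and Cauchy–Schwarz, $\kappa\ge c\sigma^4/N$. Hence $\kappa/\sigma^3\ge cN^{-1/2}$, and Theorem 2.1(ii) settles the upper tail.

The lower tail needs a separate argument, because we have no lower bound for $\Delta$. Suppose that $2x$ is a lower zone, where $x=c_0N^{1/6}$ and $0<c_0\le1$. Put $t=-x/\sigma$ and $s=0$, so that $|t|\le N^{-1/3}$. Then

$$Ee^{tW}\ge\int_0^{2x}xe^{xy}P\{-W>y\sigma\}\,dy\sim e^{x^2/2}.\tag{3.12}$$

On the other hand,

$$Ee^{tW}=\frac{P\{\sum\zeta_m=n\}}{P\{\sum\xi_m=n\}}\prod_mEe^{tg_m(\xi_m)},\tag{3.13}$$

where the $\zeta_m$ are now independent with $P\{\zeta_m=j\}$ proportional to $e^{tg_m(j)}P\{\xi_m=j\}$, without truncation.

*The product in (3.13).* Fix a small $\delta>0$. For a cell with $|t|(1+z)\le\delta$, we have $\omega\le C|t|(1+z)$ and $|tb|\sqrt\lambda\le|t|x=o(1)$. Since $Q_\lambda\ge-2$, also $tR\le|t|(2+Cx^2)=O(1)$ everywhere. So Lemma 3.1 applies without truncation. Its error is at most

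$$Ct^4(1+z)^2\sigma_m^2\le Ct^4\sigma_m^2+C\delta|t|^3(1+z)^2,$$

because $\sigma_m^2\le C(1+z)$ when $z\ge1$. For small $\delta$, (3.3) gives

$$\log Ee^{tg(\xi)}\le\tfrac12t^2\sigma_m^2+\tfrac16t^3\beta\lambda w+Ct^4\sigma_m^2-c|t|f(|t|(1+z)),\tag{3.14}$$

where $f(y)=y^2/(1+y)$.

For the remaining cells, $z\to\infty$ and $\sigma_m^2\sim z$ uniformly. Use the inequality $g(j)\ge(w-2)(j-\lambda)-\lambda$. With $y=|t|(w-2)\ge\delta/2$, it gives

$$\log Ee^{tg(\xi)}\le|t|\lambda+\lambda(e^{-y}-1+y)\le\tfrac12t^2\sigma_m^2-ct^2(1+z).$$

Here we used $e^{-y}-1+y\le(1-c)y^2/2$ and $|t|\lambda=o(t^2z)$. As $\lambda w=O(1)$ for these cells, (3.14) holds for them too.

Sum (3.14) and use (3.1). We have $t^4\sigma^2\to0$. Since $f$ is convex and increasing,

$$|t|\sum f(|t|(1+z_m))\ge N|t|f\Big(\frac{|t|\sigma^2}{2N}\Big)\ge c\min(x^2,x^3\sigma/N)\ge c.$$

Thus the product is at most $e^{x^2/2-c}$.

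*The ratio in (3.13).* For cells with $z\le\log n$ we have $\mu\sim\lambda$, $E'(D^2/\mu)^2=O(\log n)$, and

$$E'(e^{tR}-1)^2\le CE'(tR)^2=O(N^{-1/3}).$$

By (3.4) and Cauchy–Schwarz, $\operatorname{Var}\zeta_m\sim\lambda_m$ uniformly over these cells. The other $\lambda_m$ sum to at most $N/\log n=o(n)$. Assertion 3, with $q=e^{tz_m}<1$, therefore gives

$$P\Big\{\sum\zeta_m=n\Big\}\le\frac1{2\pi}\int_{-\pi}^\pi e^{-(1-o(1))n(1-\cos\theta)}d\theta\sim(2\pi n)^{-1/2}.$$

So the ratio is at most $1+o(1)$, and (3.13) contradicts (3.12). ∎

**Proof of Theorem 2.3.** We have $F(w_*)=0$, $F'(w_*)\ge c\rho$ and $\rho/4\le w_*\le\rho-26$. The last bounds give the order of $Z_n$.

(i) We may suppose $X\ge Z_n$. Theorem 2.1(ii) gives $X\le(1+o(1))X^*$, whence $\Delta\ge c\sqrt n$. By (3.2), $\Delta\asymp\sqrt n$ and $\nabla\asymp\rho$. Therefore

$$L\sim\log(Nn^{-2/3}),\qquad\kappa=o(\sigma^3/X^3)=o(N\rho^2).$$

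Let $\bar w=N^{-1}\sum w_m\ge0$. By convexity $F(\bar w)\le\kappa/N$, so $\bar w\le w_*+o(\rho)$. The function $(2+w)/(\rho+w)^2$ increases on $[0,\rho-4]$, and $\nabla\ge\rho+\bar w$. Hence

$$\Delta^2\le\frac{N(2+\bar w)}{(\rho+\bar w)^2}\le(1+o(1))\frac{N(2+w_*)}{(\rho+w_*)^2}.$$

Thus $X^*\le(1+o(1))Z_n$, as required.

(ii) Fix a small $\delta>0$. For $w\in[\rho/8,2\rho]$, give $N-\lfloor\delta N\rfloor$ cells the probability $1/(n(\rho+w))$. Share the remaining mass, which is at least $1/9$, equally among the other cells. Then $c\le Np_m\le C$. The cells of the second kind have $-\rho\le w_m\le0$, so

$$\kappa/N=F(w)+O(\delta\rho^2).$$

The left side is continuous in $w$. It therefore vanishes at some $w=w_*+O(\delta\rho)$. For this choice,

$$\kappa=0,\qquad\nabla=\rho+w,\qquad\sigma^2=N(2+w_*+O(\delta\rho)).$$

Hence $\Delta\asymp\sqrt n$ and $X^*=(1+O(\delta)+o(1))Z_n$. Take $\delta$ small and apply (2.1). ∎

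**Proof of Theorem 2.4.** (i) Write $\varepsilon=n/N$. We shall give $q_iN$ cells the probability $1/(Ny_i)$, $i=1,\dots,k$, where

$$\sum q_i=1,\qquad\sum q_i/y_i=1.$$

Let $Y$ take the value $y_i$ with probability $q_i/y_i$, so that $EY=1$. In group $i$ we have $\lambda=\varepsilon/y_i$ and

$$\varepsilon g(j)=y_ij^2-(1+2\varepsilon)j+\lambda(1+\varepsilon-y_i).$$

Let $\mathcal K(\alpha,s)$ be the part of total degree at most $k$ of the formal cumulant series

$$\sum_i\frac{q_i}\varepsilon\log E\exp\{\alpha\varepsilon g(\xi)+s(\xi-\lambda)\},$$

whose $i$th term refers to a cell of group $i$.

The joint moments of $\varepsilon g(\xi)$ and $\xi-\lambda$ are polynomials in $\varepsilon,y_i^{\pm1}$ divisible by $\varepsilon$. So the coefficients of $\mathcal K$ are polynomials in $\varepsilon,q_i,y_i^{\pm1}$. Expanding to first order in $\varepsilon$ shows that, at $\varepsilon=0$, $\mathcal K$ is the Taylor polynomial of

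$$e^sEe^{\alpha(Y-1)}-1-s.$$

In general $\mathcal K$ begins with $(\gamma_2\alpha^2+s^2)/2$, where $\gamma_2=2\varepsilon+\operatorname{Var}Y=\varepsilon^2\sigma^2/n$. Near the origin the equation $\partial_s\mathcal K=0$ has an analytic solution $s(\alpha)=O(\alpha^2)$. Write

$$\Psi(\alpha)=\mathcal K(\alpha,s(\alpha))=\sum_{l\ge2}\gamma_l\alpha^l/l!.$$

The $\gamma_l$ are again given by polynomials in $\varepsilon,q_i,y_i^{\pm1}$. At $\varepsilon=0$, the numbers $\gamma_2,\dots,\gamma_k$ are the cumulants of $Y$, because $\min_s(e^sM-1-s)=\log M$ for $M>0$.

*Choice of the probabilities.* Gauss–Hermite quadrature provides a variable $\Gamma$ with $k$ values whose first $2k-1$ moments are those of the standard normal law. Choose $d>0$ so small that $Y^0=1+d\,\Gamma$ satisfies $|1/Y^0-1|<\min(\delta,1/2)$. Let $y_i^0$ be its values and put $q_i^0=y_i^0P\{Y^0=y_i^0\}$. The $k$ equations

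$$\sum q_i/y_i=1,\qquad\gamma_2=d^2,\qquad\gamma_3=\dots=\gamma_k=0\tag{3.15}$$

hold at $(\varepsilon,q,y)=(0,q^0,y^0)$.

Their Jacobian with respect to $y$ is nonsingular at this point. Indeed, on the surface $\sum q_i/y_i=1$, the cumulants are an invertible triangular function of the moments $EY^{l+1}=\sum q_iy_i^l$, $1\le l\le k-1$. So it suffices to consider the matrix

$$(l\,q_iy_i^{l-1}),\qquad l\in\{-1,1,2,\dots,k-1\},\quad1\le i\le k.$$

It is nonsingular, since a nonzero combination of $k$ distinct powers has at most $k-1$ positive zeros.

By the implicit function theorem, (3.15) has a solution $y$ near $y^0$ whenever $(\varepsilon,q)$ is near $(0,q^0)$. Choose $q$ so that the $q_iN$ are integers with sum $N$ and $q\to q^0$. If $N/n$ exceeds a constant $\rho(k,\delta)$, we obtain cell probabilities with $|Np_m-1|\le\delta$, all $\lambda_m\le1/2$, and

$$\sigma=d\rho\sqrt n,\qquad\Delta\asymp\sqrt n.$$

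The coefficients of $\mathcal K$ stay bounded. Hence, uniformly in $n$,

$$\Psi(\alpha)=d^2\alpha^2/2+O(|\alpha|^{k+1}),\qquad\Psi'(\alpha)=d^2\alpha+O(|\alpha|^k).$$

*The tail.* Let $x=o(n^{1/2-1/(k+1)})$. Put $\alpha=-x/(d\sqrt n)$, $t=\varepsilon\alpha=-x/\sigma$ and $s=s(\alpha)$. The pair $(t,s)$ is admissible. For fixed $u,v$ set

$$\alpha'=\alpha+\frac u{d\sqrt n},\qquad s'=s+\frac v{\sqrt n},\qquad r=|\alpha'|+|s'|=o(n^{-1/(k+1)}).$$

Each $I_m$ is an initial segment of the non-negative integers with length of order $H$, and $P\{\xi\notin I_m\}=O(e^{-cH})$. The variable $\Theta=\alpha'\varepsilon g(\xi)+s'(\xi-\lambda)$ is $o(1)$ on $I_m$, and $E|\Theta|^l=O(\lambda r^l)$ for fixed $l\ge1$. Expanding the exponential and then the logarithm to order $k$ gives

$$K(t+u/\sigma,s')=n\mathcal K(\alpha',s')+O(nr^{k+1})+o(1)=n\mathcal K(\alpha',s')+o(1).$$

At $(\alpha,s)$ the gradient of $\mathcal K$ is $(\Psi'(\alpha),0)$. Its Hessian between $(\alpha,s)$ and $(\alpha',s')$ is $\operatorname{diag}(d^2,1)+o(1)$. Since $\sqrt n|\alpha|^k\to0$, condition (3.6) follows. Also $K(t,s)=n\Psi(\alpha)+o(1)=x^2/2+o(1)$. The Main Lemma gives $P\{W<-x\sigma\}\sim1-\Phi(x)$.

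(ii) Let $X\ge1$ be a lower zone. The event $\{\chi_N^2<N-X\sigma\}$ has positive probability, so $X\sigma<N$. By (3.2), $X\le\sqrt{N/2}$ and $\nabla\le2N^2$. Every sample has probability at least $(n\nabla)^{-n}$. Hence $1-\Phi(X)\ge e^{-Cn\log n}$, and $X^2=O(n\log n)$. ∎

**Proof of Corollary 2.2.** Combine Theorems 2.3 and 2.4. ∎

## Appendix

**Assertion 1.** Let $\xi$ be Poisson with mean $\mu$, and put $D=\xi-\mu$, $Q=Q_\mu(\xi)$. Then $Q\ge-2$, and

$$EQ=EQD=0,\quad EQ^2=2,\quad EQ^3=8+4/\mu,\quad EQ^2D=4,\quad EQD^2=2\mu,$$

$$ED^2=ED^3=\mu,\qquad ED^4=\mu+3\mu^2,\qquad EQ^4\le C(1+1/\mu)^2.$$

Let $\ell(r)=(1+r)\log(1+r)-r$ and $J=\mu\ell(D/\mu)$. Then $P\{J\ge y\}\le2e^{-y}$ and $J\ge\mu\ell(|D|/\mu)$. For $r>0$, the ratio $\ell(r)/r^2$ decreases, and $\ell(r)\ge\frac r2\log(1+r)$.

The moments follow from $E\,\xi(\xi-1)\cdots(\xi-l+1)=\mu^l$. The lower bound for $Q$ follows from $Q\ge2\sqrt{\xi(\xi-1)}-2\xi$, and the tail bound is Chernoff's inequality. For the rest, use $\ell(r)/r^2=\int_0^1(1-u)(1+ru)^{-1}du$ and $\log(1+r)\ge2r/(2+r)$ for $r\ge0$.

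**Assertion 2.** Let $\nu_n$ be finite measures on the line and $h=h_n\ge0$. Suppose that $\hat\nu_n(u)\to e^{-u^2/2}$ for each $u$, and that for each $T$,

$$\int_{|u|\le T(1+h)}|\hat\nu_n(u)-e^{-u^2/2}|\,du\to0.$$

Then $\int_{y>0}e^{-hy}\nu_n(dy)\sim e^{h^2/2}(1-\Phi(h))$.

This is a standard smoothing step; compare Chaganty and Sethuraman (1993). For bounded $h$ it follows from weak convergence. Let $h\to\infty$. By Graham and Vaaler (1981), there are continuous integrable functions $f_-\le e^{-y}1\{y>0\}\le f_+$ with compactly supported Fourier transforms and with $\int(f_+-f_-)$ arbitrarily small. For them,

$$h\int f_\pm(hy)\,\nu_n(dy)=\frac1{2\pi}\int\hat f_\pm(-u/h)\hat\nu_n(u)\,du\to\frac1{\sqrt{2\pi}}\int f_\pm.$$

It remains to note that $he^{h^2/2}(1-\Phi(h))\to(2\pi)^{-1/2}$.

**Assertion 3.** Let $P\{\zeta=j\}$ be proportional to $a^jq^{j^2}/j!$ for $j\ge0$, where $a>0$ and $0<q<1$. Then

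$$|Ee^{i\theta\zeta}|\le\exp\{-(1-\cos\theta)\operatorname{Var}\zeta\}.$$

The entire function $\sum_j q^{j^2}y^j/j!$ has order zero. By a theorem of Laguerre, all its zeros are real and negative; see Pólya and Schur (1914). Its Hadamard product therefore represents $\zeta$ as a sum of independent Bernoulli variables, and the inequality holds for each of them.
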